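# Efficient contextual partial monitoring without realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite partial monitoring games with side information. Balagopalan, Qin, Jun and Zhang (2026) gave oracle-efficient algorithms with regret of order $\sqrt T$ in locally observable games and $T^{2/3}$ in globally observable games. They assume that outcomes are stochastic, that their conditional law lies in a known model class, and that the game is non-degenerate. We remove all three assumptions. With an online log-loss oracle, we obtain their finite-class bounds against an adaptive adversary. Our main result uses only an offline classification oracle and a sampler for the i.i.d. contexts. It runs in polynomial time, allows adaptively chosen outcomes, and attains the same bounds up to one factor of $\log T$. For stochastic outcomes with an arbitrary law, the sampler is unnecessary. All three algorithms explore by fitting an artificial outcome distribution whose inverse-gap-weighted distribution is nearly as good as a given proposal under every outcome.

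## 1 Introduction

A partial monitoring game consists of a known loss matrix $L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in[m]^{k\times d}$. In round $t$, the learner sees a context $x_t$ and selects $p_t\in\Delta(k)$. The environment selects $q_t\in\Delta(d)$, possibly using everything that has happened so far. An action $A_t\sim p_t$ and an outcome $O_t\sim q_t$ are then drawn independently, and the learner sees only $\sigma_t=\Phi_{A_tO_t}$.

We compete with a class $\mathcal H$ of $N$ policies, each mapping contexts to Pareto optimal actions:
$$\mathrm{Reg}_T(h)=\sum_{t=1}^T(p_t-e_{h(x_t)})^\top Lq_t,\qquad \mathrm{Reg}_T=\max_{h\in\mathcal H}\mathrm{Reg}_T(h).$$
In the *realizable* setting of Balagopalan et al. (2026), $q_t=q^*(x_t)$ for some $q^*$ in a known class $\mathcal Q$. Taking $\mathcal H$ to be the greedy policies of $\mathcal Q$ recovers their regret exactly.

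**Example: label-efficient prediction.** The learner either predicts a binary label without feedback, or buys the label at a price below $1/2$. Let $\mathcal H$ be a class of ordinary classifiers. We want to match the best one, purchases included, without modelling the labels. No policy in $\mathcal H$ ever buys a label, so following the policies yields no information.

**Related work: partial monitoring with side information.** Bartók and Szepesvári (2012), Kirschner et al. (2023) and Heuillet et al. (2024) use linear or generalized linear models. Balagopalan et al. (2026) allow any realizable class. For adversarial games without contexts, Lattimore and Szepesvári (2020) replace the exponential-weights distribution by a more informative one with little extra loss. Foster et al. (2022) relate that method to the decision-estimation coefficient. These results suggest that realizability is statistically unnecessary, but exponential weights over $\mathcal H$ takes time linear in $N$.

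**Related work: classification oracles.** For contextual bandits with i.i.d. data, Agarwal et al. (2014) obtain $\sqrt T$ regret with a classification oracle. Rakhlin and Sridharan (2016) treat adversarial losses with sampleable i.i.d. contexts. In that model, Banihashem and Hajiaghayi (2026) recently obtained $O(\sqrt{kT\log N}\log(kT))$ regret against an oblivious adversary. Buzaglo and Hazan (2026) obtain $\tilde O(T^{2/3})$ without a sampler. The $\sqrt T$ results rely on each action revealing its own loss, which fails in the example above.

Can every locally observable game be learned efficiently at rate $\sqrt T$ with no model of the outcomes? We show that it can.

**Contributions.** The table compares the bounds, omitting constants and confidence terms. The witness norms $\omega$ and $\beta$ are defined in Section 2. We may take $\omega=m$ in the locally observable games covered by Balagopalan et al. Write $\mathsf G=(k\beta T)^{2/3}(\log N)^{1/3}$.

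| Result | Oracle; contexts | Outcomes | Locally observable | Globally observable |
|---|---|---|---|---|
| Balagopalan et al., §3 | online; arbitrary | realizable | $mk\sqrt{T\log N}$ | $\mathsf G$ |
| **Theorem 3.1** | online; arbitrary | adversarial | $\omega k\sqrt{T\log N}$ | $\mathsf G$ |
| Balagopalan et al., App. D | offline; i.i.d. | realizable | $mk^{3/2}\sqrt{T\log N}\log^2T$ | $\mathsf G\log^2T$ |
| **Theorem 3.2 (main)** | offline; i.i.d., sampler | adversarial | $\omega k\sqrt{T\log N}\log T$ | $\mathsf G\log^{2/3}T$ |
| **Theorem 3.3** | offline; i.i.d. | any fixed law | $\sqrt{(\omega^2k^2+k\log T)T\log N}$ | $\mathsf G$ |

Our results allow degenerate and duplicate actions. The exponents of $T$ are optimal by the classification theorem (Bartók et al., 2014). Since there is no model class, our oracles act on $\mathcal H$, whereas theirs act on $\mathcal Q$. Appendix E also confirms their conjecture on degenerate games with their own oracle.

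## 2 Preliminaries

**Basic notation.** We write $L_a$ for row $a$ of $L$ and $\mathbf 1$ for the all-ones vector. Vector inequalities and reciprocals are coordinatewise. The letter $C$ and the notation $O(\cdot)$ involve only universal constants, and $N,T\ge2$. Like Lattimore and Szepesvári (2020), we treat small convex programs as solved exactly. Ours have $O(k+d)$ variables.

### 2.1 Structure of partial monitoring games

The *cell* $\mathcal C_a$ is the set of $q\in\Delta(d)$ under which $a$ has the least loss. The set $\Pi$ of *Pareto optimal* actions consists of those with $\dim\mathcal C_a=d-1$. Two of them are *neighbors* if $\dim(\mathcal C_a\cap\mathcal C_b)=d-2$. A game is *non-degenerate* if every nonempty cell has dimension $d-1$. Actions with equal loss rows are *duplicates*.

For neighbors $a,b$, an action $c$ satisfies $\mathcal C_a\cap\mathcal C_b\subseteq\mathcal C_c$ exactly when $L_c$ lies on the segment $[L_a,L_b]$ (Bartók et al., 2014, Lemma 11).

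### 2.2 Observability

A *witness* for $(a,b)$ is a function $w:[k]\times[m]\to\mathbb R$ with $\sum_cw(c,\Phi_{co})=L_{ao}-L_{bo}$ for all $o$.

The game is *globally observable* if every pair in $\Pi$ has a witness. Let $\beta\ge1$ bound their sup norms. It is *locally observable* if every pair of neighbors has a witness supported on $\{c:L_c\in[L_a,L_b]\}$. Let $\omega\ge1$ bound the sup norms of these. Witnesses can be precomputed by linear programming.

**Lemma 2.1 (Monotone witnesses).** *Let the game be locally observable, and put $\beta_\infty=2\omega$ and $\beta_1=2k\omega$. For every $y\in\mathbb R_+^d$ one can efficiently compute functions $G_b:[k]\times[m]\to\mathbb R$, $b\in\Pi$, such that, with $g_{ba}=\max_\sigma|G_b(a,\sigma)|$:*

1. *for each $o$, the number $\sum_aG_b(a,\Phi_{ao})-L_{bo}$ does not depend on $b\in\Pi$;*
2. *$g_{ba}=0$ whenever $(Ly)_a>(Ly)_b$;*
3. *$\max_ag_{ba}\le\beta_\infty$ and $\sum_ag_{ba}\le\beta_1$.*

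*In a non-degenerate game without duplicates, one may take $\omega=m$.*

The proof is in Appendix A. Any $\beta_\infty\ge1$ and $1\le\beta_1\le k\beta_\infty$ for which properties 1–3 can be met may be used below. For bandit games, both can be taken to be $1$.

### 2.3 Oracles

An *online log-loss oracle* sees $x_t$, outputs $\lambda_t\in\Delta(\Pi)$, and receives a likelihood vector $\ell_t\in[1/e,e]^k$. It guarantees
$$\sum_{t=1}^T\log\frac{\ell_{t,h(x_t)}}{\langle\lambda_t,\ell_t\rangle}\le\mathrm{Reg}_{\log}\qquad\text{for all }h\in\mathcal H.$$
Vovk's aggregating algorithm, which Balagopalan et al. also use for finite classes, has $\mathrm{Reg}_{\log}=\log N$.

An *offline classification oracle* takes pairs $(x_i,z_i)$ with $z_i\in\mathbb R^k$ and returns a maximizer of $\sum_iz_{i,h(x_i)}$ over $\mathcal H$.

## 3 Efficient algorithms without realizability

### 3.1 Exploration with a fitted outcome distribution

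Fix $\epsilon\in(0,1]$. In the locally observable case, let $\kappa=k/\epsilon$ and take $\beta_\infty,\beta_1$ from Lemma 2.1. In the globally observable case, let $\kappa=0$, $\beta_\infty=\beta/\epsilon$ and $\beta_1=k\beta$. In both cases put
$$W=\beta_1\beta_\infty,\qquad\gamma=\frac{kW}{\epsilon},\qquad\eta=\frac1{20\gamma},$$
$$\mathcal K=\{Ly+c\mathbf 1:\ y\in\mathbb R^d_+,\ \|y\|_1\le\kappa,\ c\in\mathbb R\}\cap(0,\infty)^k.$$

The vectors $1/v$ with $v\in\mathcal K$ are inverse gap weights (Abe and Long, 1999; Foster and Rakhlin, 2020) for an outcome distribution proportional to $y$. Balagopalan et al. observed that such weights favor the actions that a monotone witness needs. They obtain $y$ by estimating the true law. We instead fit it to a nonzero proposal $\xi\in\mathbb R^k_+$:
$$v(\xi)=\operatorname*{argmin}_{v\in\mathcal K}\ \langle\xi,v\rangle-\sum_b\log v_b.\tag{1}$$

**Lemma 3.1.** *The minimizer $v=v(\xi)$ exists and is unique. It satisfies*
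$$\|1/v\|_1=\|\xi\|_1,\qquad \frac1{\|\xi\|_1}\le v_b\le\frac{k}{\|\xi\|_1}+\kappa,\qquad\langle\xi,v\rangle\le k.$$
*If $\kappa>0$, then also $(1/v-\xi)^\top Lq\le k/\kappa$ for every $q\in\Delta(d)$.*

The last inequality holds for all $q$ at once, which is why no model is needed.

> **Algorithm 1: Explore$(\lambda,\xi)$.** Input: $\lambda\in\Delta(k)$ and $0\le\xi\le\lambda$ with $\|\xi\|_1\ge1/9$.
>
> 1. Compute $v=v(\xi)=Ly+c\mathbf 1$.
> 2. *Locally observable case:* set $p=\lambda-\xi+1/v$ and take $G$ from Lemma 2.1 for $y$. *Globally observable case:* set $p=(1-\epsilon)\lambda+\epsilon\mathbf 1/k$ and let $G_b$ be the witness for $(b,b_0)$, for a fixed $b_0\in\Pi$. In both cases put $G_b=0$ for $b\notin\Pi$.
> 3. Play $A\sim p$ and observe $\sigma$. With $g_{ba}=\max_{\sigma'}|G_b(a,\sigma')|$, return
> $$X_b=\frac{G_b(A,\sigma)+g_{bA}}{p_A},\qquad g_b=\sum_ag_{ba},\qquad z_b=g_b+4\eta Wv_b-X_b.$$

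Here $X_b-g_b$ estimates the loss of $b$ up to a common shift. The gain $z_b$ adds an optimistic bias, as in Auer et al. (2002).

**Lemma 3.2 (Guarantee for Algorithm 1).** *Let the outcome have any law $q$. Then:*

- **(E1)** $p\in\Delta(k)$, $\ (p-\lambda)^\top Lq\le\epsilon$, *and* $v_b\le10k/\epsilon$.
- **(E2)** $0\le X_b\le2\beta_\infty v_b$ *and* $\mathbb EX_b\le2\beta_1$, *so* $\mathbb EX_b^2\le4Wv_b$. *Also* $0\le z_b+X_b\le3\beta_1$.
- **(E3)** *There is a number $u$ with $|u|\le2\beta_1$ such that $\mathbb EX_b-g_b=(Lq)_b+u$ for all $b\in\Pi$.*
- **(E4)** $\mathbb E\exp\big(-\eta(z_b+(Lq)_b+u)\big)\le1$ *for all* $b\in\Pi$.

Both lemmas are proved in Appendix A.

### 3.2 Efficient algorithm with an online oracle

In each round, obtain $\lambda_t$ from the oracle, run Explore$(\lambda_t,\lambda_t)$, and send the oracle $\ell_{t,b}=e^{\eta z_{t,b}}$.

**Theorem 3.1.** *Let contexts and outcomes be chosen adaptively. For each $h\in\mathcal H$, with probability at least $1-\delta$,*
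$$\mathrm{Reg}_T(h)\le2\epsilon T+20\gamma\big(\mathrm{Reg}_{\log}+2\log(2/\delta)\big).$$

See Appendix B for the proof. To tune a bound of the form $O(\epsilon T+\gamma\,\mathrm{Est})$, choose $\epsilon$ so that $\epsilon T=\gamma\,\mathrm{Est}$. This gives
$$O\big(\omega k\sqrt{T\,\mathrm{Est}}\big)\quad\text{and}\quad O\big((k\beta T)^{2/3}\mathrm{Est}^{1/3}\big)\tag{2}$$
in the local and global cases. If this choice has $\epsilon>1$, then (2) holds trivially. For finite classes, Theorem 3.1 therefore gives the bounds of Corollaries 1 and 2 of Balagopalan et al. without their three assumptions.

### 3.3 Efficient algorithm with an offline oracle

**Theorem 3.2 (Main result).** *Suppose each $x_t$ is drawn, independently of the past, from a distribution $\mathcal D$ that the learner can sample. Against any adaptive choice of outcomes, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le C\big(\epsilon T+\gamma\log N\log^2(2\gamma)\big).$$
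*It accesses $\mathcal H$ only through the classification oracle. Its expected running time, including the number and size of oracle queries, is polynomial in $T,d,m,\gamma$ and $\log N$.*

Tuning with $\mathrm{Est}=\log N\log^2(2T)$ gives $\gamma\le T$ whenever $\epsilon\le1$, and hence the following.

**Corollary 3.1.** *In expected time $\mathrm{poly}(T,k,d,m,\log N)$, one can achieve expected regret $O(\omega k\sqrt{T\log N}\log T)$ in every locally observable game, and $O((k\beta T\log T)^{2/3}(\log N)^{1/3})$ in every globally observable game.*

The algorithm perturbs policy scores at sampled contexts. Banihashem and Hajiaghayi (2026) introduced, for bandits, the approach of choosing a Poisson perturbation to minimize a log-penalized potential, and of bounding instability by the $\log N$ nats that the leader can carry about the perturbation. We follow that approach, including their use of stored draws to represent functions of the context.

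The new difficulty is that variance is not controlled action by action. For bandits, the estimate for $b$ has second moment at most $1/\lambda_b$. Here it is of order $Wv_b$, and only the sum $\sum_b\lambda_bv_b$ is controlled. The perturbation must follow $v$, which depends on the leader and thus on the perturbation. We choose both in one optimization.

Set
$$\tau=6k\beta_\infty,\qquad\mu=\frac\epsilon{k\beta_1},\qquad\Lambda=\frac{\beta_1\log N}\epsilon,\qquad B=2\log\frac{22}\mu+6,$$
$$\mathcal J=\{1,2,4,\dots\}\cap[1,22/\epsilon),\qquad\varphi_j(r)=(1+j/r)^{-2}.$$

**Perturbations.** A *parameter* is a pair $\zeta=(v,s)\in\mathcal K\times(0,\infty)^k$. We always write $r_b=1+v_b/k$. The parameter is *admissible* if $1/k\le v_b\le10k/\epsilon$ and $|\log s_b|\le B/2$ for all $b$.

A *spike* at $(x,b)$ adds its size to the score of every policy with $h(x)=b$. An admissible parameter assigns the following rates, for $b\in[k]$ and $j\in\mathcal J$.

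| Type | Size | Rate |
|---|---|---|
| loss $(b,j)$ | $-j\tau$ | $\nu_{bj}=\Lambda r_bs_b\varphi_j(r_b)/j$ |
| compensation $(b,j)$ | $\tau$ | $j\nu_{bj}$ |
| bonus $b$ | $\tau$ | $\Lambda r_b(B-\log s_b)$ |

A *rule* maps contexts to admissible parameters. Given a finite mixture $\rho$ of rules, consider the Poisson process of spikes whose intensity is $\mathcal D(dx)$ times the $\rho$-average rate at $x$. Let $\Xi_\rho(h)$ be the total it adds to $h$.

**Profiles and costs.** For a random score $\Theta:\mathcal H\to\mathbb R$ and a context $x$, let $F(z)=\mathbb E\max_h[\Theta(h)+z_{h(x)}]$. The *profile* of $\Theta$ at $x$ consists of
$$\alpha_b=\frac{F(\tau e_b)-F(0)}\tau,\qquad S_{bj}=\alpha_b-\frac{F(0)-F(-j\tau e_b)}{j\tau}.$$
Roughly, $\alpha_b$ is the probability that the leader plays $b$, and $S_{bj}$ is its sensitivity to a loss of size $j\tau$. Put $\bar\alpha_b=\alpha_b+\mu$ and $U_b(r)=\mu+\sum_j\varphi_j(r)S_{bj}$. The *cost* of a parameter under this profile is
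$$\mathrm{cost}(v,s)=\sum_br_b\big[s_bU_b(r_b)+\bar\alpha_b(B-\log s_b)\big]-\frac{9B}{2k}\sum_b\log v_b.\tag{3}$$

**Lemma 3.3.** *For every profile, (3) has a unique minimizer $\zeta^*=(v^*,s^*)$. It is admissible and is found by one convex program. Moreover, $v^*=v(\xi)$ for an explicit $\xi$ with $\bar\alpha/9\le\xi\le\bar\alpha/3$. For every admissible $\zeta$,*
$$\sum_bU_b(r_b^*)\le\frac{32}\Lambda\,\mathcal I(\zeta)+8k\mu+\frac{12k|\mathcal J|}\mu\big(\mathrm{cost}(\zeta)-\mathrm{cost}(\zeta^*)\big),\tag{4}$$
*where $\mathcal I(\zeta)=\sum_{b,j}\nu_{bj}S_{bj}^2/\alpha_b$, with $0/0=0$.*

The subroutine **Fit**$(\theta,\rho)$ stores $M^4$ independent copies of $\theta+\Xi_\rho$. Here $M=\lceil(2\gamma\log(2N))^C\rceil$ for a large universal $C$. The *empirical profile* at $x$ is the profile of a uniformly chosen stored copy. Fit returns the rule that maps $x$ to the minimizer of (3) under this profile.

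> **Algorithm 2.** Start with $\theta=0$, and with $\rho$ concentrated on the constant rule $(k\mathbf 1,\mathbf 1)$. In round $t$:
>
> 1. Draw $I$ uniformly from $\{0,\dots,M^3-1\}$. Repeat $I$ times: $\rho\leftarrow(1-M^{-2})\rho+M^{-2}\delta_{\mathrm{Fit}(\theta,\rho)}$.
> 2. Call Fit$(\theta,\rho)$ once more. Observe $x_t$. Compute the empirical profile at $x_t$ and its vector $\xi$ from Lemma 3.3.
> 3. If $\|\alpha\|_1\le2$, run Explore$(\bar\alpha/\|\bar\alpha\|_1,\xi)$ to obtain $z_t$. Otherwise play any action and set $z_t=0$.
> 4. Update $\theta(h)\leftarrow\theta(h)+z_{t,h(x_t)}$ by storing $(x_t,z_t)$.

The call in step 3 is valid because $1\le\|\bar\alpha\|_1\le3$. Appendix C contains the proofs.

### 3.4 Stochastic outcomes without a sampler

**Theorem 3.3.** *Let the contexts be i.i.d. and let $q_t=q^*(x_t)$, where $\mathcal D$ and $q^*$ are arbitrary and unknown. Put $\Gamma=\log(N\log_2(4T)/\delta)$. There is a polynomial-time algorithm making $O(\sqrt{kT\log T})$ classification-oracle calls whose regret, with probability at least $1-\delta$, is*
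$$O\Big(\sqrt{(\omega^2k^2+k\log T)\,T\,\Gamma}\Big)\quad\text{or}\quad O\big((k\beta T)^{2/3}\Gamma^{1/3}\big)$$
*in locally or globally observable games, respectively.*

The algorithm, given in Appendix D, combines Algorithm 1 with the epoch scheme of Agarwal et al. (2014).

## 4 Conclusion and future work

Efficient contextual partial monitoring needs neither a correct outcome model nor non-degeneracy. Three questions remain open here. Can the sampler and the factor $\log T$ be removed from Theorem 3.2? Can its running time, a polynomial of high degree, be made practical? What is the best dependence on $k$ and $m$ achievable with a classification oracle? We do not claim that ours is optimal.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster. ICML, 2014.
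- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- K. Balagopalan, H. Qin, K.-S. Jun and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.
- K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Math. Oper. Res., 2014.
- G. Bartók and C. Szepesvári. Partial monitoring with side information. ALT, 2012.
- G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
- D. Foster and A. Rakhlin. Beyond UCB. ICML, 2020.
- D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
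- M. Heuillet, O. Ahmad and A. Durand. Randomized confidence bounds for stochastic partial monitoring. ICML, 2024.
- J. Kirschner, T. Lattimore and A. Krause. Linear partial monitoring for sequential decision-making. JMLR, 2023.
- S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv, 2016.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.

# Appendix

## A Proofs for the exploration rule

**Proof of Lemma 2.1.** Keep one representative of each set of duplicates in $\Pi$. Take $q\in\Delta(d)$ proportional to $y$, or arbitrary if $y=0$.

The neighborhood graph has a spanning in-tree along which $Lq$ does not increase (Lattimore and Szepesvári, 2020). We recall why. For generic $q$, follow a generic segment from the interior of $\mathcal C_b$ to $q$. If $b$ is suboptimal at $q$, the next cell belongs to a neighbor that beats $b$ at every later point, including $q$. This gives each suboptimal action a better neighbor. General $q$ follows by taking a limit, since there are finitely many trees. Graph search finds such a tree.

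Let $G_b$ be the sum of the edge witnesses on the path from the representative of $b$ to the root. Telescoping gives property 1. An action used by an edge has loss between those of its endpoints, which gives property 2.

For neighbors $a,b$, the segment $[L_a,L_b]$ is an edge of the polytope spanned by the rows of $L$: it is the face exposed by any relative interior point of $\mathcal C_a\cap\mathcal C_b$. A row therefore lies on at most two segments of a simple path. This gives property 3.

In a non-degenerate game without duplicates, an edge witness is supported on $\{a,b\}$. Form the bipartite graph that joins $(a,\Phi_{ao})$ to $(b,\Phi_{bo})$ for each $o$. The function equal to $w(a,\cdot)$ on one side and $-w(b,\cdot)$ on the other changes by at most $1$ along each edge. Shifting it on a component preserves the witness identity. Each component has at most $2m$ vertices, so centering gives $\|w\|_\infty\le m$. ∎

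**Proof of Lemma 3.1.** The coordinates of any $v\in\mathcal K$ differ by at most $\kappa$. Hence the strictly convex objective tends to infinity as any coordinate tends to $0$ or $\infty$, and it has a unique minimizer. Positivity is an open constraint, so first-order optimality reads
$$\langle\xi-1/v,\,v'\rangle\ge\langle\xi,v\rangle-k\tag{5}$$
for all $v'=Ly+c\mathbf 1$ with $y\ge0$, $\|y\|_1\le\kappa$ and $c\in\mathbb R$.

Since $c$ is arbitrary, $\|1/v\|_1=\|\xi\|_1$. Thus $1/\|\xi\|_1\le\min_bv_b\le k/\|\xi\|_1$, which gives the bounds on $v_b$. Taking $v'=0$ gives $\langle\xi,v\rangle\le k$. Taking $v'=\kappa Lq$ gives the last claim. ∎

**Proof of Lemma 3.2.** (E1) follows from Lemma 3.1 and the definition of $p$.

In the local case, $g_{ba}>0$ implies $1/p_a\le v_a\le v_b$. In the global case, $1/p_a\le k/\epsilon$ and $v_b=k/\|\xi\|_1\ge k$. Either way $0\le X_b\le2\beta_\infty v_b$. Also $\mathbb EX_b\le2g_b\le2\beta_1$ and $4\eta Wv_b\le2$. This proves (E2).

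Next, $\mathbb EX_b-g_b=\sum_{a,o}q_oG_b(a,\Phi_{ao})$ has absolute value at most $\beta_1$. The witness identity then gives (E3).

Finally, (E1) and (E2) give $\eta X_b\le1$. Using $e^t\le1+t+t^2$ for $t\le1$, we get $\mathbb Ee^{\eta X_b}\le\exp(\eta\mathbb EX_b+4\eta^2Wv_b)$. This is (E4). ∎

## B Proof of Theorem 3.1

Let $\mathbb E_t$ average over $(A_t,O_t)$ given everything before. We use $\langle\lambda_t,v\rangle\le k$, $\beta_1^2\le kW$ and $\eta kW=\epsilon/20$. By Lemma 3.2,
$$\mathbb E_t\langle\lambda_t,z_t\rangle\le-p_t^\top Lq_t-u_t+1.2\epsilon,\qquad \mathbb E_t\sum_b\lambda_{t,b}z_{t,b}^2\le4kW+9\beta_1^2\le13kW.$$
Since $|\eta z_{t,b}|\le1$, it follows that
$$\mathbb E_t\langle\lambda_t,\ell_t\rangle\le\exp\big(\eta(2\epsilon-p_t^\top Lq_t-u_t)\big).$$
This inequality and (E4) each define a nonnegative supermartingale. By Markov's inequality, with probability at least $1-\delta$ both of the following hold:
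$$\sum_t\log\langle\lambda_t,\ell_t\rangle\le\eta\sum_t(2\epsilon-p_t^\top Lq_t-u_t)+\log\frac2\delta,$$
$$\sum_t\log\ell_{t,h(x_t)}\ge-\eta\sum_t\big((Lq_t)_{h(x_t)}+u_t\big)-\log\frac2\delta.$$
Substitute these into the oracle's guarantee and divide by $\eta$. ∎

## C Analysis of Algorithm 2

### C.1 Properties of profiles

**Lemma C.1.** *Every profile has the following properties.*

*(a) $0\le S_{bj}\le\alpha_b\le1$, and $S_{bj}$ is nondecreasing in $j$. Also $\alpha_b=0$ for $b\notin\Pi$, and $1\le\|\alpha\|_1\le1+\sum_bS_{b1}$.*

*(b) If $0\le c_b\le\tau/2$ and $0\le X_b\le j_b\tau/2$ with $j_b\in\mathcal J$, then*
$$F(c-X)-F(0)\le\langle\alpha,c-X\rangle+\sum_bX_bS_{bj_b}.$$

*Proof.* The claims are preserved by averaging, so assume that $\Theta$ is deterministic. The function $F$ is convex and nondecreasing, satisfies $F(t\mathbf 1)=F(0)+t$, and ignores coordinates outside $\Pi$. This gives all of (a) except the bounds on $\|\alpha\|_1$.

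If $z\ge0$ or $z\le0$, then
$$F(z)-F(0)\le\sum_b\big[F(z_be_b)-F(0)\big].\tag{6}$$
For $z\ge0$, keep only the term for the action of a maximizer after the perturbation. For $z\le0$, let $b_0$ be the action of a maximizer before it. All terms with $b\ne b_0$ vanish, and $F(z)\le F(z_{b_0}e_{b_0})$.

Taking $z=\tau\mathbf 1$ gives $\|\alpha\|_1\ge1$. The sum $\sum_b(\alpha_b-S_{b1})$ is at most $1$, because only the term $b_0$ can be nonzero.

For (b), use $F(c-X)\le\frac12F(2c)+\frac12F(-2X)$ and apply (6) to both terms. By convexity, $F(2c_be_b)-F(0)\le2c_b\alpha_b$ and $F(-2X_be_b)-F(0)\le-2X_b(\alpha_b-S_{bj_b})$. ∎

### C.2 Proof of Lemma 3.3

Let $\psi(t)=t-1-\log t$ and
$$f_b(r)=\bar\alpha_br\Big[B+1+\log\frac{U_b(r)}{\bar\alpha_b}\Big].$$
Rearranging (3) gives
$$\mathrm{cost}(v,s)=\sum_bf_b(r_b)-\frac{9B}{2k}\sum_b\log v_b+\sum_br_b\bar\alpha_b\,\psi\Big(\frac{s_bU_b(r_b)}{\bar\alpha_b}\Big).\tag{7}$$
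For fixed $v$, the optimal $s_b$ is thus $\bar\alpha_b/U_b(r_b)$. Since $\mu\le U_b\le|\mathcal J|\bar\alpha_b$ and $\bar\alpha_b\le2$,
$$|\log(U_b/\bar\alpha_b)|\le\log(22/\mu)=B/2-3.\tag{8}$$

The map $t\mapsto U_b(1/t)=\mu+\sum_jS_{bj}(1+jt)^{-2}$ is a sum of log-convex functions, so its logarithm is convex. The perspective $r\log U_b(r)$ of that logarithm is convex too, and hence so is $f_b$. Moreover, $0\le rU_b'/U_b\le2$. Together with (8), this gives
$$f_b'(r)=\bar\alpha_b\Big[B+1+\log\frac{U_b}{\bar\alpha_b}+\frac{rU_b'}{U_b}\Big]\in\Big[\frac B2\bar\alpha_b,\ \frac{3B}2\bar\alpha_b\Big].$$

The first two terms of (7) therefore form a strictly convex function of $v$. As in Lemma 3.1, it has a unique minimizer $v^*$ on $\mathcal K$. Define $\xi_b=2f_b'(r_b^*)/(9B)$, which lies in $[\bar\alpha_b/9,\bar\alpha_b/3]$. The gradient at $v^*$ is $\frac{9B}{2k}(\xi-1/v^*)$. So $v^*$ meets the optimality condition of (1), and $v^*=v(\xi)$. Since $1/9\le\|\xi\|_1\le k$, Lemma 3.1 and (8) show that $\zeta^*$ is admissible.

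It remains to prove (4). Convexity of $f_b$, the inequality $\langle\xi-1/v^*,v-v^*\rangle\ge0$, and (7) give
$$\mathrm{cost}(\zeta)-\mathrm{cost}(\zeta^*)\ge\mu\sum_b\Big[\psi\Big(\frac{v_b}{v_b^*}\Big)+\psi\Big(\frac{s_bU_b(r_b)}{\bar\alpha_b}\Big)\Big].$$
Here we used $9B/(2k)\ge\mu$ and $r_b\bar\alpha_b\ge\mu$. If the left side exceeds $\mu/6$, then (4) holds because $\sum_bU_b\le2k|\mathcal J|$.

Otherwise, since $\psi(1/2)>1/6$, we have $v_b\ge v_b^*/2$ and $s_b\ge\bar\alpha_b/(2U_b(r_b))$ for all $b$. The first inequality gives $U_b(r_b)\ge U_b(r_b^*)/4$. Since $j$ ranges over powers of two,
$$\sum_jj\varphi_j(r)\le\sum_{j\le r}j+\sum_{j>r}\frac{r^2}j\le4r.\tag{9}$$
By Cauchy–Schwarz and (9),
$$\sum_j\frac{\nu_{bj}S_{bj}^2}{\alpha_b}\ge\frac{\Lambda s_b}{4\bar\alpha_b}\big(U_b(r_b)-\mu\big)^2\ge\frac\Lambda8\big(U_b(r_b)-2\mu\big)\ge\frac\Lambda{32}\big(U_b(r_b^*)-8\mu\big).$$
Summing over $b$ proves (4). ∎

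### C.3 An information bound

Fix a score $\theta$ and a mixture $\rho$. A subscript $x$ means that a quantity is computed from the profile of $\theta+\Xi_\rho$ at $x$.

**Lemma C.2.** $\ \mathbb E_{x\sim\mathcal D,\,\zeta\sim\rho}\,\mathcal I_x(\zeta(x))\le6\log N$.

*Proof.* We use two identities for a Poisson process $\mathcal P$ with finite intensity $\pi$ (Last and Penrose, 2017, Chapters 3–4). For bounded $f$,
$$\mathbb Ee^{\sum_{y\in\mathcal P}f(y)}=e^{\int(e^f-1)\,d\pi},\qquad\mathbb E\sum_{y\in\mathcal P}f(y,\mathcal P)=\int\mathbb Ef(y,\mathcal P+\delta_y)\,\pi(dy).$$

Let $t_{bj}(x)=S_{bj}/(3\alpha_b)\in[0,1/3]$. Define $Y_h$ as a sum over the spikes at pairs $(x,b)$ with $h(x)=b$. A loss spike of type $(b,j)$ contributes $\log(1-t_{bj}(x))$, a compensation spike contributes $\log(1+t_{bj}(x)/j)$, and a bonus spike contributes nothing.

Compensation spikes have $j$ times the rate of loss spikes, so the first identity gives $\mathbb Ee^{Y_h}=1$. Let $\hat h$ maximize $\theta+\Xi_\rho$, with ties broken in a fixed order. Then
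$$\mathbb EY_{\hat h}\le\log\sum_h\mathbb Ee^{Y_h}=\log N.$$

Let $P^-$ and $P^+$ be the probabilities that $\hat h(x)=b$ after inserting at $(x,b)$ a spike of size $-j\tau$ or $\tau$, respectively. The second identity gives
$$\mathbb EY_{\hat h}=\mathbb E_{x,\zeta}\sum_{b,j}\nu_{bj}\big[P^-\log(1-t_{bj})+jP^+\log(1+t_{bj}/j)\big].$$

A positive spike raises the maximum only if the new leader plays $b$, so $P^+\ge\alpha_b$. If the leader plays $b$ after a negative spike, the maximum has fallen by the full $j\tau$, so $P^-\le\alpha_b-S_{bj}$. Dropping indices, the bracket is therefore at least
$$-(\alpha-S)(t+t^2)+\alpha(t-t^2/2)\ge St-\tfrac32\alpha t^2=\frac{S^2}{6\alpha}.\qquad∎$$

### C.4 The inner loop

From here on, $K$ denotes a quantity bounded by a fixed polynomial in $\gamma$ and $\log N$. It may change between occurrences, but never depends on $M,T,\theta$ or $\rho$. Since $k,\beta_1,\beta_\infty,1/\epsilon\le\gamma$, the following are all at most $K$ in absolute value for admissible parameters: the total spike rate, the spike sizes, the entries of $z_t$ and $X$, and the coefficients of (3) as an affine function of the profile.

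For a call to Fit, let $\mathrm{err}(x)$ be the $\ell_1$ distance between the empirical and true profiles at $x$. Each empirical entry is an unbiased average of $M^4$ independent $[0,1]$-valued variables. Hence, for every $x$,
$$\mathbb E\,\mathrm{err}(x)\le K/M^2.\tag{10}$$
If the call returns $\zeta'$, define its *gap* using empirical costs:
$$\mathrm{gap}=\mathbb E_{x\sim\mathcal D,\,\zeta\sim\rho}\big[\widehat{\mathrm{cost}}_x(\zeta(x))-\widehat{\mathrm{cost}}_x(\zeta'(x))\big]\ge0.$$

Let $\mathrm{cost}^0$ denote (3) with $\alpha=0$ and $S=0$. Our potential is
$$\Psi(\theta,\rho)=\mathbb E\max_h\big[\theta(h)+\Xi_\rho(h)\big]+\tau\Lambda\,\mathbb E_{x\sim\mathcal D,\,\zeta\sim\rho}\,\mathrm{cost}^0(\zeta(x)).$$
Write $\theta_t,\rho_t$ for the state after round $t$. The potential need not be convex in $\rho$, so we use the usual Frank–Wolfe argument for nonconvex objectives (Lacoste-Julien, 2016).

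**Lemma C.3.** *Conditionally on the first $t-1$ rounds,*
$$\mathbb E\Psi(\theta_{t-1},\rho_t)\le\Psi(\theta_{t-1},\rho_{t-1})+K/M,$$
*and the call to Fit in step 2 has expected gap at most $K/M$.*

*Proof.* Consider one update $\rho'=(1-M^{-2})\rho+M^{-2}\delta_{\zeta'}$, conditionally on $\zeta'$. Both $\Xi_\rho$ and $\Xi_{\rho'}$ are the sum of a common process, with $1-M^{-2}$ times the intensity of $\Xi_\rho$, and an independent remainder of total intensity at most $K/M^2$.

Expand in the number of spikes of the remainder. Its effect on the expected maximum equals the integral of the one-spike effect against its intensity, up to an error of $K/M^4$. One-spike effects under the common process and under $\Xi_\rho$ differ by at most $K/M^2$, which contributes another $K/M^4$.

For a parameter $\zeta$ at context $x$, the sum over types of rate times one-spike effect is
$$\tau\Lambda\sum_br_b\Big[s_b\sum_j\varphi_j(r_b)S_{bj}+\alpha_b(B-\log s_b)\Big]=\tau\Lambda\big(\mathrm{cost}_x(\zeta)-\mathrm{cost}^0(\zeta)\big).$$
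Consequently,
$$\Psi(\theta,\rho')-\Psi(\theta,\rho)\le\frac{\tau\Lambda}{M^2}\,\mathbb E_{x,\,\zeta\sim\rho}\big[\mathrm{cost}_x(\zeta'(x))-\mathrm{cost}_x(\zeta(x))\big]+\frac K{M^4}.$$
Pass to empirical costs and average over the call to Fit. By (10),
$$\mathbb E\Psi(\theta,\rho')-\Psi(\theta,\rho)\le-\frac{\tau\Lambda}{M^2}\,\mathbb E\,\mathrm{gap}+\frac K{M^4}.\tag{11}$$

Summing (11) over the $I<M^3$ updates gives the first claim. For the second, imagine performing all $M^3$ updates. We have $|\Psi(\theta,\rho)-\max_h\theta(h)|\le K$ for every $\rho$, and $\tau\Lambda\ge1$. So (11) shows that the average expected gap of these $M^3$ calls is at most $K/M$. The call in step 2 is distributed as a uniformly chosen one among them. ∎

### C.5 Proof of Theorem 3.2

In round $t$, let $\alpha,S,\xi,v^*,r^*$ refer to the empirical profile at $x_t$, and put $U^{(t)}=\sum_bU_b(r_b^*)$.

*Step 1: sensitivity is small on average.* Apply (4) with $\zeta\sim\rho_t$ evaluated at $x_t$. The context $x_t$ is independent of $\rho_t$ and of the stored copies. The map $(\alpha,S)\mapsto S^2/\alpha$ is $2$-Lipschitz in $\ell_1$ on $\{0\le S\le\alpha\}$. By (10), we may thus replace the empirical $\mathcal I$ by the true one at an expected cost of $K/M^2$. Lemmas C.2 and C.3 give
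$$\mathbb EU^{(t)}\le\frac{192\log N}\Lambda+8k\mu+\frac KM=\frac{200\epsilon}{\beta_1}+\frac KM.\tag{12}$$

*Step 2: one round.* Let $u_t$ be the shift in (E3) if Explore is called, and $0$ otherwise. We claim that
$$\mathbb E_t\Psi(\theta_t,\rho_t)-\Psi(\theta_{t-1},\rho_t)+p_t^\top Lq_t+u_t\le4\epsilon+36\beta_1U^{(t)}+K\,\mathrm{err}(x_t).\tag{13}$$

Since $1\le r_b^*\le11/\epsilon$, there is $j_b\in\mathcal J$ with $r_b^*\le j_b<2r_b^*$. Then $\varphi_{j_b}(r_b^*)\ge1/9$, and Lemma C.1(a) gives
$$0\le\|\alpha\|_1-1\le\sum_bS_{bj_b}\le9U^{(t)}.\tag{14}$$
If $\|\alpha\|_1>2$, the left side of (13) is at most $1\le9U^{(t)}$, and the claim holds.

Otherwise, (E2) gives $0\le z_b+X_b\le\tau/2$ and $0\le X_b\le j_b\tau/2$. Apply Lemma C.1(b) to the true profile, and then pass to the empirical one. With (14) and $\mathbb E_tX_b\le2\beta_1$, this yields
$$\mathbb E_t\Psi(\theta_t,\rho_t)-\Psi(\theta_{t-1},\rho_t)\le\langle\alpha,\mathbb E_tz_t\rangle+18\beta_1U^{(t)}+K\,\mathrm{err}(x_t).$$
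Since $\alpha$ is supported on $\Pi$, (E3) gives
$$\langle\alpha,\mathbb E_tz_t\rangle=-\alpha^\top Lq_t-u_t\|\alpha\|_1+4\eta W\langle\alpha,v^*\rangle.$$
We bound the three terms.

- The proposal $\lambda=\bar\alpha/\|\bar\alpha\|_1$ is at most $\bar\alpha$. So $\alpha^\top Lq_t\ge\lambda^\top Lq_t-k\mu\ge p_t^\top Lq_t-2\epsilon$ by (E1).
- By (14), $-u_t\|\alpha\|_1\le-u_t+18\beta_1U^{(t)}$.
- By Lemmas 3.1 and 3.3, $\langle\alpha,v^*\rangle\le9\langle\xi,v^*\rangle\le9k$. So the last term is at most $2\epsilon$.

This proves (13).

*Step 3: the endpoints.* Loss and compensation spikes cancel in mean, so $\mathbb E\,\Xi_\rho(h)\ge0$. Admissibility gives $\mathrm{cost}^0\ge-\frac{9B}2\log(10k/\epsilon)\ge-3B^2$. Hence
$$\max_h\theta_T(h)\le\Psi(\theta_T,\rho_T)+3\tau\Lambda B^2.$$
Initially $r_b=2$ and $s_b=1$, so $\mathrm{cost}^0\le2(B+1)$. By (9), positive spikes hit a given policy at rate at most $2\Lambda(B+8)$. Therefore
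$$\Psi(0,\rho_0)\le\tau\log\sum_h\mathbb Ee^{\Xi_{\rho_0}(h)/\tau}+O(\tau\Lambda B)\le\tau\log N+O(\tau\Lambda B).$$

*Step 4: summation.* For every $h$,
$$\mathrm{Reg}_T(h)=\sum_t(p_t^\top Lq_t+u_t)+\theta_T(h)+Z_h,\qquad Z_h=-\sum_t\big(z_{t,h(x_t)}+(Lq_t)_{h(x_t)}+u_t\big).$$
Inequality (E4) also holds in rounds without exploration, where $z_t=0$ and $u_t=0$. Thus $\mathbb Ee^{\eta Z_h}\le1$, and $\mathbb E\max_hZ_h\le20\gamma\log N$.

Telescoping $\Psi$ with Lemma C.3, (12), (13) and Step 3 gives
$$\mathbb E\,\mathrm{Reg}_T\le C\big(\epsilon T+\tau\Lambda B^2+\gamma\log N\big)+KT/M.$$
Finally, $\tau\Lambda=6\gamma\log N$, $B=O(\log(2\gamma))$, and our choice of $M$ ensures $K/M\le\epsilon$.

*Running time.* The mixture contains at most $1+TM^3$ rules. Each is stored as explicit lists of weighted contexts, so evaluating it does not invoke earlier rules. One evaluation takes $O(M^4k|\mathcal J|)$ oracle calls and one convex program. To simulate $\Xi_\rho$, draw a Poisson number of contexts with mean $K$, a bound on the total rate. For each context, sample a rule from $\rho$ and evaluate it. Then select at most one spike, choosing each type with probability equal to its rate divided by $K$. The total work is polynomial in expectation. ∎

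## D Proof of Theorem 3.3

Let $\mathcal L(h)=\mathbb E_x(Lq^*(x))_{h(x)}$ and $R(h)=\mathcal L(h)-\min_{h'}\mathcal L(h')$. Extend $R$ linearly to distributions $Q$ on $\mathcal H$, and let $Q(x)$ be the law of $h(x)$ for $h\sim Q$. Define
$$V_\epsilon(Q,h)=\frac\epsilon k\,\mathbb E_x\big[v(Q(x))_{h(x)}\big],$$
where $v(\cdot)$ is computed with parameter $\epsilon$. By Lemma 3.1, $v(Q(x))_b\le2k/\epsilon$.

**The algorithm.** Epoch $i=0,1,\dots$ uses $\epsilon=2^{-i}$ and lasts
$$n_i=\big\lceil Ck\,(W+\log(2e/\epsilon))\,\Gamma/\epsilon^2\big\rceil$$
rounds. In each round it runs Explore$(Q_i(x_t),Q_i(x_t))$, where $Q_0$ is any point mass. Let $\widehat{\mathcal L}(h)$ be the epoch's average of $X_{h(x_t)}-g_{h(x_t)}$, and let $\widehat R=\widehat{\mathcal L}-\min\widehat{\mathcal L}$.

To construct $Q_{i+1}$, put $\epsilon'=\epsilon/2$ and $\vartheta=\epsilon'/(2k)$. Let $\widehat V$ be the empirical version of $V_{\epsilon'}$ on the epoch's contexts. Start with $Q$ concentrated on a minimizer of $\widehat{\mathcal L}$. While some $h$ violates
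$$\widehat R(Q)+\tfrac12\widehat V(Q,h)\le\widehat R(h)+3\epsilon',\tag{15}$$
replace $Q$ by $(1-\vartheta)Q+\vartheta\delta_h$. Each check takes one oracle call.

**Termination.** Let $f(\lambda)$ be the minimum value in (1) at $\lambda\in\Delta(k)$. Put $v=v(\lambda)$, $\lambda'=(1-\vartheta)\lambda+\vartheta e_b$ and $p'=(1-\vartheta)/v+\vartheta e_b$. By (5) and $\langle\lambda,v\rangle\le k$, every $v'\in\mathcal K$ satisfies
$$\langle\lambda',v'\rangle-\sum_a\log v_a'\ge\langle\lambda,v\rangle-k+\langle p',v'\rangle-\sum_a\log v'_a\ge\langle\lambda,v\rangle+\sum_a\log p'_a.$$
Since $\vartheta\le1/2$ and $\vartheta v_b\le1$, it follows that
$$f(\lambda')-f(\lambda)\ge k\log(1-\vartheta)+\log(1+\vartheta v_b)\ge\vartheta(v_b/2-2k).$$
Each update therefore lowers $\widehat R(Q)-\frac{\epsilon'}k\widehat{\mathbb E}_xf(Q(x))$ by at least $\vartheta\epsilon'$. Initially $\widehat R(Q)=0$, and always $-k\log(2k/\epsilon')\le f\le k-k\log k$. So the number of updates is at most
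$$J=\frac{2k}{\epsilon'}\log\frac{2e}{\epsilon'}.$$
A completed epoch has $n_i\le T$. Summing these geometrically growing bounds gives $O(\sqrt{kT\log T})$ oracle calls.

**Induction.** We show that, with probability at least $1-\delta/2$, every epoch satisfies
$$R(Q_i)\le6\epsilon,\qquad V_\epsilon(Q_i,h)\le17(\epsilon+R(h))\quad\text{for all }h.\tag{16}$$
This is immediate for $i=0$. Assume it for epoch $i$.

By Lemma 3.2, the summands of $\widehat{\mathcal L}(h)$ have mean $\mathcal L(h)$ plus a constant common to all policies. They are bounded by $4\gamma$ and have second moment at most $4\gamma V_\epsilon(Q_i,h)+\beta_1^2\le69\gamma(\epsilon+R(h))$. Since $n_i\ge C\gamma\Gamma/\epsilon$, Bernstein's inequality bounds the deviation by $(\epsilon+R(h))/4$ for all $h$, except with probability $e^{-3\Gamma}$. On this event,
$$\tfrac34R(h)-\epsilon'\le\widehat R(h)\le\tfrac54R(h)+\epsilon'.\tag{17}$$

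The output $Q$ is determined by a sequence of at most $J+1$ policies. So the pair $(Q,h)$ ranges over a fixed set of size at most $N^{J+3}$. For a fixed pair with $V_{\epsilon'}>\epsilon'$, Chernoff's bound gives $\Pr(\widehat V<V_{\epsilon'}/2)\le e^{-n_i\epsilon'/16}$. By the choice of $n_i$, all pairs satisfy $V_{\epsilon'}\le2\widehat V+\epsilon'$, except with probability $e^{-3\Gamma}$.

At termination, (15) gives $\widehat R(Q)\le3\epsilon'$ and $\widehat V(Q,h)\le2\widehat R(h)+6\epsilon'$. With (17), we obtain $R(Q)\le6\epsilon'$ and $V_{\epsilon'}(Q,h)\le5R(h)+17\epsilon'$. This is (16) for the next epoch. A union bound over at most $\log_2(4T)$ epochs completes the induction.

**Regret.** By (E1) and (16), each round of epoch $i$ has conditional expected regret at most $7\cdot2^{-i}$ against every policy. Azuma's inequality and a union bound over $\mathcal H$ add $O(\sqrt{T\Gamma})$, with failure probability $\delta/2$.

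Now split the epochs at any level $\epsilon\in(0,1]$. Those with $2^{-i}\le\epsilon$ contribute at most $7\epsilon T$, and the contributions of the others grow geometrically. Hence
$$\mathrm{Reg}_T=O\Big(\epsilon T+\frac{k\,(W+\log(2e/\epsilon))\,\Gamma}\epsilon\Big).$$
Optimize over $\epsilon$, using $W=4k\omega^2$ in the local case and $W=k\beta^2/\epsilon$ in the global case. ∎

## E Degenerate games with a Hellinger oracle

Balagopalan et al. conjectured that their algorithm SquareCB.PMSide extends to degenerate locally observable games. Lemma 2.1 confirms this. In this appendix, $\gamma>0$ denotes their exploration parameter and $\kappa=\gamma/(8W)$.

Given an estimate $\hat q$, let $\Delta_a$ be the estimated gap of action $a$, put $v_a=k+\kappa\Delta_a$, and apply Lemma 2.1 with $y=\hat q$. Let $\mathcal A$ consist of $\Pi$ and all actions whose rows lie on a segment between neighbors. Extend $G_b$ to $b\in\mathcal A$ by the corresponding convex combinations. Let $p$ give mass $1/v_a$ to each $a\in\mathcal A$, and the remainder to a greedy action in $\Pi$.

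Then $\sum_ag_{ba}^2/p_a\le Wv_b$ for $b\in\Pi$, and by convexity for all $b\in\mathcal A$. Their Lemma C.1 states that, for witnesses satisfying property 1 on $\mathcal A$ and for $p,\lambda\in\Delta(\mathcal A)$,
$$\mathrm{Coverage}(p,\lambda)\le8\sum_{a,b\in\mathcal A}(p_b+\lambda_b)\,g_{ba}^2/p_a.$$
The right side is at most $8W\langle p+\lambda,v\rangle$. Their objective therefore satisfies
$$\mathcal V_\gamma=\sup_{\lambda\in\Delta(\Pi)}\Big[\langle p-\lambda,\Delta\rangle+\frac{\mathrm{Coverage}(p,\lambda)}\gamma\Big]\le2\langle p,\Delta\rangle+\frac{2k}\kappa\le\frac{32kW}\gamma.$$
Their Theorem 3.1, whose proof does not use non-degeneracy, gives $\mathrm{Reg}_T\le T\max_t\mathcal V_\gamma+\gamma\,\mathrm{Reg}^{\mathrm H}$ whenever the oracle's Hellinger regret is at most $\mathrm{Reg}^{\mathrm H}$. Tuning $\gamma$ yields regret $O(\omega k\sqrt{T\,\mathrm{Reg}^{\mathrm H}})$. ∎
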